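# The price of σ-free tuning: no penalty removes the bias of square-root regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Square-root regularization can be tuned without knowing the noise level $\sigma$, and nonconvex penalties can estimate strong signals without shrinking them. Several methods, including the NS³R estimator for group sparsity and structured smoothness, combine the two in order to obtain both benefits. We prove that no penalty achieves this. For every design and every penalty, a square-root estimator stays away from oracle least squares by a fixed fraction of the Gaussian width of the candidate models, in units of $\sigma$, even as $\sigma\to0$. For equal-amplitude signals and nearly isometric designs we find the sharp constant at every strength above the recovery threshold, and a convex penalty attains it. Under Gaussian designs the obstruction extends to every convex loss, provided the estimator selects the correct model. Finally, we determine what is possible for each loss $\|y-X\beta\|_2^a$ with $0<a\le2$. In the sparse regime, $a=1$ is the only exponent for which no penalty is both $\sigma$-free and asymptotically equivalent to the oracle.

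## 1. Introduction

Structured sparse learning seeks to recover $\beta^*\in\mathbb R^p$ from

$$y=X\beta^*+\sigma z,\qquad z\sim N(0,I_n),\tag{1}$$

where $\sigma$ is unknown and $p$ may far exceed $n$. The group Lasso [2] and the fused Lasso [3] exploit grouping and smoothness. They have two familiar drawbacks: they shrink large coefficients, and their tuning depends on $\sigma$.

Each drawback has its own remedy. Concave penalties reduce shrinkage and can reproduce least squares on the true model, which is known as the oracle property [4, 5, 6]. The square-root loss has a score whose distribution does not involve $\sigma$ [7, 8], as do quantile and rank losses [9, 10].

It is natural to apply both remedies at once [11, 12]. Xie and Yang [1] do so for joint group sparsity and smoothness. Their NS³R estimator minimizes

$$\|y-X\beta\|_2+\lambda_1\sum_jT_j^{q/2}\|\beta_j\|_2^q+\lambda_2\sum_jT_j^{q/2}\|D_j\beta_j\|_2^q,\qquad 0<q<1,\tag{2}$$

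where $T_j$ is the size of group $j$ and $D_j$ takes first differences. They prove error bounds, but do not show that the bias is removed while the tuning remains $\sigma$-free. We ask whether any penalty can do this.

The closest earlier result is due to Bellec [13], who bounded from below the overfitting and the large-signal bias of estimators with convex penalties. Celentano and Montanari [14] proved another barrier for convex penalties. Our bounds impose no convexity, separability, continuity or homogeneity on the penalty. They also differ from the Hodges-type results of [15], which concern the worst-case risk of any sparse estimator. Our obstruction is caused by the loss. Procedures that estimate $\sigma$ and then adjust their threshold, as in [16, 17], are not subject to it.

Our contributions are as follows.

- We prove a finite-sample lower bound for square-root regularization with any design and any penalty (Theorem 1).
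- We show that the error $\sigma\sqrt{2s\log(J/s)}$ of the square-root Lasso, for $s$ equally strong groups out of $J$, cannot be improved without overfitting pure noise. This holds at every signal strength above the threshold (Theorem 2).
- We extend the obstruction to all convex losses (Theorem 3).
- We construct $\sigma$-free penalties for every other power loss and obtain a trichotomy in the exponent (Theorems 4 and 5).

Section 2 treats the square-root loss and Section 3 treats other losses. Section 4 concludes. Proofs are given in the appendices.

## 2. Methodology

### 2.1. The model

Throughout, $\|\cdot\|$ is the Euclidean norm. There are $J$ groups of size $T$, and $p=JT\ge2$. The coefficient space of each group splits orthogonally into two *components*: the constant vectors and, if $T>1$, the vectors with zero sum. Component $i$ has dimension $d_i$, and $\beta_{(i)}$ is the projection of $\beta$ onto it.

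A *model* $m$ is a set of components, so it records which groups are active and which are nonconstant. It is *flat* if it contains only constant components. Let $B_m$ be its span and $L_m=XB_m$. Let $\mathcal M_s$ be the set of models that meet at most $s$ groups, including the empty model. We write $\Pi_L$ for the orthogonal projection onto $L$, and $\Pi_m=\Pi_{L_m}$.

For $0<a\le2$ we study

$$\hat\beta\in\arg\min_\beta\ \|y-X\beta\|^a+P(\beta),\qquad \hat\mu(y)=X\hat\beta.\tag{3}$$

A *penalty* is any function $P:\mathbb R^p\to[0,\infty]$ that is finite somewhere. It may depend on $X$, $s$ and any prior knowledge, but not on $y$ or $\sigma$. We assume that the minimum is attained and fix any Borel choice of minimizer. Criterion (2) is the case $a=1$ with a particular $P$.

**Definition 1 (Oracle gap).** For a subspace $L\subset\mathbb R^n$, let

$$e(L)=\operatorname*{ess\,sup}_{\mu\in L}\ \limsup_{\sigma\to0}\ \frac1\sigma\Big(\mathbb E\|\hat\mu(y)-\Pi_Ly\|^2\Big)^{1/2},\qquad y=\mu+\sigma z.$$

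The essential supremum refers to Lebesgue measure on $L$. For $L=\{0\}$ it is the value at $\mu=0$.

A small gap is a weak requirement. The signal-to-noise ratio tends to infinity, and the convergence need not be uniform in $\mu$. On the same scale, the oracle's own error is $\sqrt{\dim L}$.

### 2.2. Theoretical properties of square-root regularization

**Theorem 1 (Bias barrier).** *Let $a=1$, and let $X$ and $P$ be arbitrary. Let $L_1,\dots,L_N$ be subspaces of dimension at most $d\le n-3$, each containing a subspace $L_0$. Then*

$$2e(L_0)+\sqrt{\frac n{n-d-2}}\ \max_{1\le k\le N}e(L_k)\ \ge\ W:=\mathbb E\max_{1\le k\le N}\|(\Pi_{L_k}-\Pi_{L_0})z\|.\tag{4}$$

**Remark 1.** (i) The width $W$ measures the noise fitted by choosing the best of the larger models without a penalty. A square-root estimator must pay this amount, up to a constant, either on the smaller model or on the larger ones. For flat models with $s$ groups and a well-conditioned design, $W$ has order $\sqrt{s\log(J/s)}$. The oracle's error is only $\sqrt s$.

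(ii) It is elementary that a nonhomogeneous penalty such as (2) destroys scale equivariance. Theorem 1 does not assume equivariance, and restoring it does not help. The bound also covers $\ell_1-\ell_2$, the trimmed Lasso, and the $\ell_{2,q}$ quasi-norm without the outer power.

(iii) There is no conflict with the error bounds of [1], which do not assert closeness to the oracle. Those bounds also assume an upper bound on $\sigma$, through Lemma A.4 there.

We next allow finite signal strength and a known upper bound $\bar\sigma\in(0,\infty]$ on the noise. Let $Z$ have columns $X_j\mathbf 1_T/\sqrt T$, and put

$$\lambda_0=\sqrt{2\log(J/s)},\qquad w=\lambda_0\sqrt s.$$

Consider a sequence of problems with $J/s\to\infty$, $w^2=o(n)$, and

$$\big|\,\|Zb\|^2-\|b\|^2\big|\le\delta\|b\|^2\quad\text{for all $2s$-sparse }b,\qquad\delta\to0.\tag{5}$$

We say that the estimator *does not overfit up to $\bar\sigma$* if, for every sequence of finite $\sigma_1\in(0,\bar\sigma]$,

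$$\frac1{\sigma_1}\int_0^{\sigma_1}\frac{\|\hat\mu(\sigma z)\|^2}{\sigma^2}\,d\sigma=o_P(w^2).\tag{6}$$

This holds whenever the prediction risk at $\beta^*=0$ is $o(\sigma^2w^2)$ uniformly over $\sigma\le\bar\sigma$.

Let $S$ be a uniformly random set of $s$ groups, independent of $z$, and let $\nu=Z\mathbf 1_S$. The signal that is constant and positive with norm $\sigma\tau$ on each group in $S$ has $X\beta^*=\sigma\tau\nu$. Define

$$\mathrm{Err}(\tau,\sigma_0)=\frac1{\sigma_0}\int_0^{\sigma_0}\frac{\|\hat\mu(\sigma\tau\nu+\sigma z)-\sigma\tau\nu\|}{\sigma}\,d\sigma.$$

For a scale-equivariant estimator the integrand does not depend on $\sigma$.

**Theorem 2 (Optimality of the convex penalty).** *Let $a=1$, assume the setting of (5), and fix $\epsilon\in(0,1)$.*

*(i) Suppose the estimator does not overfit up to $\bar\sigma$. For all sequences with $\tau\ge\lambda_0$ and $\sigma_0\tau/(\bar\sigma\lambda_0)\to0$,*

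$$\mathbb P\{\mathrm{Err}(\tau,\sigma_0)\ge(1-\epsilon)w\}\to1.$$

*(ii) Let $P(\beta)=(1+\epsilon/2)\lambda_0n^{-1/2}\sum_j\|\beta_j\|$ if $\beta$ is constant on every group, and $P(\beta)=\infty$ otherwise. This convex penalty does not overfit up to $\bar\sigma=\infty$, and for all sequences $\tau,\sigma_0$,*

$$\mathbb P\{\mathrm{Err}(\tau,\sigma_0)\le(1+\epsilon)w\}\to1.$$

**Remark 2.** The penalty in (ii) is the limiting case $q=1$, $\lambda_2=\infty$ of (2). The signals are group sparse and perfectly smooth, which is the structure that (2) is designed for. On them, under (6) and on average over the noise level, nonconvexity does not even improve the leading constant.

## 3. Beyond the square-root loss

### 3.1. General convex losses

Let $\mathcal L:\mathbb R^n\to[0,\infty)$ be convex, with $\mathcal L(0)=0$ and $\mathcal L>0$ almost everywhere. Examples are the square-root, squared, Huber, quantile and Wilcoxon rank losses.

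**Theorem 3 (No convex loss suffices).** *Let $X$ have independent $N(0,1)$ entries and be independent of $z$. Let $\hat\beta$ minimize $\mathcal L(y-X\beta)+P(\beta)$, where $\mathcal L$ and $P$ do not depend on $(X,y,\sigma)$. Suppose that, for some $\rho>0$:*

*(a) when $\beta^*=0$, $\ \liminf_{\sigma\to0}\mathbb P(\hat\beta=0)\ge0.99$;*

*(b) for each flat model $m$ with $s$ groups and almost every $\beta^*\in B_m$,*

$$\liminf_{\sigma\to0}\mathbb P\big(\hat\beta\in B_m,\ \|\hat\beta-\beta^*\|\le\rho\sigma\big)\ge\tfrac12.$$

*If $J\ge Cs$, then $\rho\ge c\sqrt{s\log(J/s)/n}$. Here $c,C>0$ are universal constants.*

For $n\ge2s$, the oracle achieves $\rho$ of order $\sqrt{s/n}$. Thus, when $J/s$ is large, a fixed criterion of this form can have a $\sigma$-free oracle property only if its loss is nonconvex.

### 3.2. Power losses

We return to (3) and assume, after rescaling $X$, that

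$$\kappa^{-1}\|\beta\|\le\|X\beta\|\le\|\beta\|\quad\text{whenever $\beta$ meets at most $2s$ groups}.\tag{7}$$

Put $\omega_i=d_i+\log p$, $\omega(m)=\sum_{i\in m}\omega_i$ and $\Omega=s(T+2\log p)$. Then $\omega(m)\le\Omega$ on $\mathcal M_s$.

For $a\le1$, define

$$P(\beta)=\sum_i(K\omega_i/n)^{1-a/2}\|\beta_{(i)}\|^a\tag{8}$$

if $\beta$ meets at most $s$ groups, and $P(\beta)=\infty$ otherwise. For $a>1$, define

$$P(\beta)=\min_{m\in\mathcal M_s}(\epsilon_m^{-1}-1)^{a-1}\|(I-\Pi_m)X\beta\|^a,\qquad 1-\epsilon_m=\exp\Big\{-\frac{aK(2\Omega-\omega(m))}{(a-1)n}\Big\}.\tag{9}$$

Both criteria are scale equivariant.

**Theorem 4 (Oracle inequality).** *Assume (7), and if $a>1$ assume also that $X$ has rank $n$. There are constants $K,C$, depending only on $(a,\kappa)$, such that the following holds when $n\ge C\Omega$.*

*Let $m\in\mathcal M_s$, $\beta^*\in B_m$ and $\sigma>0$. Let $\beta^o$ be the least squares estimate in $B_m$, and put $t_i=\|\beta^o_{(i)}\|^2/(\sigma^2\omega_i)$. With probability at least $1-p^{-10}$, the estimator defined by (8) or (9) satisfies*

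$$\frac{\|\hat\mu-\Pi_my\|^2}{C\sigma^2}\le\begin{cases}\sum_{i\in m}\omega_i\min\{1,t_i^{a-1}\},&a\le1,\\[3pt] \sum_{i\in m}\omega_i\mathbf 1\{t_i\le C\}+\Omega^2/n,&a>1.\end{cases}\tag{10}$$

*If $a<1$ and $\beta^*_{(i)}\ne0$ for all $i\in m$, then also $\liminf_{\sigma\to0}\mathbb P(\hat\beta\in B_m)\ge1-p^{-10}$.*

Bound (10) holds for all signal strengths. For $a\ne1$, the contribution of each component vanishes as that component becomes strong.

Let $\mathcal E_a$ be the infimum of $\max_{m\in\mathcal M_s}e(L_m)$ over all estimators (3) with exponent $a$.

**Theorem 5 (Trichotomy).** *Assume (7), $\operatorname{rank}X=n$, $1\le s\le\sqrt J$ and $n\ge C\Omega$. With constants depending only on $(a,\kappa)$,*

$$\mathcal E_a\lesssim p^{-2}\ \ (0<a<1),\qquad \mathcal E_1\asymp\sqrt\Omega,\qquad \mathcal E_a\asymp\frac\Omega{\sqrt n}\ \ (1<a\le2).$$

*In particular, if $\Omega=o(\sqrt n)$, then $\mathcal E_a\to0$ if and only if $a\neq1$.*

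**Remark 3.** (i) Penalty (8) is an $\ell_{2,q}$ penalty with $q=a$, applied to the group means and to the deviations from them. The essential change from (2) is that the loss is raised to the same power. Its analysis follows the standard one for concave penalties [6].

(ii) Penalty (9) reproduces a model selection criterion for unknown variance of the kind studied in [16]. It leaves a small fraction of the residual in the fit, and this lets the penalty read the noise level. The estimate is not exactly sparse, which is consistent with Theorem 3.

(iii) This device is unavailable at $a=1$. There, a fit that is optimal for $y$ stays optimal when the residual is scaled down, so the fit does not determine the size of the noise.

## 4. Conclusions and future works

The square-root loss makes tuning $\sigma$-free, but it also imposes the bias of a convex method, whatever the penalty. Raising the loss to a power below one removes the obstruction. A power above one removes it up to a gap of order $\Omega/\sqrt n$, at the cost of exact sparsity.

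Our results concern global minimizers, as does the statistical theory of [1]. We do not claim an efficient algorithm for (8) or (9). Two questions remain open: which algorithms that return local minimizers inherit the barrier, and whether Theorem 3 holds for quantile and rank losses without the assumption of exact selection.

## Appendix A. Preliminary Definitions and Supporting Lemmas

### A.1. Gaussian inequalities

We use four standard facts about $z\sim N(0,I)$. The first three are in [18], and the fourth is Talagrand's inequality [19].

- **(G1)** If $f$ is 1-Lipschitz, then $\mathbb P\{f(z)>\mathbb Ef(z)+x\}\le e^{-x^2/2}$ for $x>0$.
- **(G2)** If $f$ is a seminorm and $\mathbb P\{f(z)\le x\}\ge1/2$, then $\mathbb Ef(z)\le Cx$.
- **(G3)** If $v_1,\dots,v_N$ are at mutual distance at least $x$, then $\mathbb E\max_k\langle z,v_k\rangle\ge cx\sqrt{\log N}$.
- **(G4)** Any random vector $Y$ can be coupled with $z_1\sim N(0,I)$ so that $\mathbb E\|Y-z_1\|^2\le2\,\mathrm{KL}(\mathrm{law}(Y)\,\|\,N(0,I))$.

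### A.2. The value function

Let $V(y)$ be the minimum in (3), and let $\hat r=y-\hat\mu(y)$. For $a=1$, $V$ is 1-Lipschitz. For $a>1$ it is locally Lipschitz, because $\|\hat r\|^a\le V(y)$ is locally bounded.

The function $\|\cdot-\hat\mu(y)\|^a+P(\hat\beta)$ touches $V$ from above at $y$. Hence, wherever $V$ is differentiable,

$$\nabla V(y)=a\|\hat r\|^{a-2}\hat r.\tag{A.1}$$

If $\hat r=0$, the gradient is zero when $a>1$, and we use only $\|\nabla V\|\le1$ when $a=1$.

Below we integrate $\nabla V$ along random segments whose interior points have Lebesgue densities. This is valid almost surely by the theorems of Rademacher and Fubini. The following three lemmas concern $a=1$.

**Lemma A.1.** *Suppose $V$ is differentiable at $y$. For $\mu\ne y$, put $r=y-\mu$ and $\Delta=\min\{1,\|\hat\mu(y)-\mu\|/\|r\|\}$. Then*

$$\langle\nabla V(y),v\rangle\le\Delta\|v\|\ \text{ for all }v\perp r,\qquad \langle\nabla V(y),r\rangle\ge(1-2\Delta^2)\|r\|.$$

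*Proof.* If $\Delta=1$, use $\|\nabla V\|\le1$. Otherwise $\|\hat r-r\|=\Delta\|r\|<\|r\|$. So $\hat r\ne0$, and $\hat r$ makes an acute angle with $r$ whose sine is at most $\Delta$. Apply (A.1). ∎

**Lemma A.2.** *Let $M$ have a density on a subspace $L$, or let $M=0$ if $L=\{0\}$. Assume $M$ is independent of $z$. Put $\zeta=(I-\Pi_L)z$ and*

$$H_\sigma=\min\{\|\zeta\|,\ \sigma^{-1}\|\hat\mu(M+\sigma\zeta)-M\|\}.$$

*Then $\limsup_{\sigma\to0}\mathbb EH_\sigma^2\le e(L)^2$.*

*Proof.* With $M+\sigma\Pi_Lz$ in place of $M$, the claim follows from Definition 1 and the reverse Fatou lemma. The laws of these two points differ by $o(1)$ in total variation. Both points are independent of $\zeta$, and $H_\sigma\le\|\zeta\|$. ∎

The next estimate is of the kind used for transport rays in the Monge problem [20].

**Lemma A.3.** *Let $F(y)=1-(V(y)-V(0))/\|y\|\in[0,2]$. If $y$ and $y_1$ make an angle $\alpha$ and $R=\|y_1\|/\|y\|>1$, then*

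$$F(y)\le RF(y_1)+\frac R{R-1}(1-\cos\alpha).$$

*Proof.* Combine $V(y)\ge V(y_1)-\|y_1-y\|$ with

$$\frac{\|y_1-y\|}{\|y\|}=\sqrt{(R-1)^2+2R(1-\cos\alpha)}\le R-1+\frac R{R-1}(1-\cos\alpha).\qquad∎$$

## Appendix B. Technical Proofs of Main Results

### Proof of Theorem 1

Let $b=\max_{k\ge1}e(L_k)/\sqrt{n-d-2}$. Since $W\le\sqrt n$, we may assume $b<1$.

*Step 1: $V$ is $b$-Lipschitz on each $L_k$.* Fix $v\in L_k$. Let $M_0$ have a compactly supported density on $L_k$, and let $U$ be uniform on $(0,1)$, with $M_0,U,z$ independent. Use the notation of Lemma A.2 with $L=L_k$ and $M=M_0+Uv$. By Lemma A.1,

$$\mathbb E[V(M_0+v+\sigma\zeta)-V(M_0+\sigma\zeta)]=\mathbb E\langle\nabla V(M+\sigma\zeta),v\rangle\le\|v\|\,\mathbb E\frac{H_\sigma}{\|\zeta\|}.$$

We have $\mathbb E\|\zeta\|^{-2}\le1/(n-d-2)$. Letting $\sigma\to0$, Cauchy–Schwarz and Lemma A.2 give $\mathbb E[V(M_0+v)-V(M_0)]\le b\|v\|$. Now let $M_0$ concentrate at any point of $L_k$.

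*Step 2: an upper bound near $L_0$.* Use the notation of Lemma A.2 with $L=L_0$. Put $G=\max_k\|\Pi_{L_k}\zeta\|$, so that $\mathbb EG=W$. Define $\Psi,\theta\in[0,\pi/2]$ by $\sin\Psi=G/\|\zeta\|$ and $\sin\theta=b$. Since $M\in L_k$ for every $k$, Step 1 gives

$$\frac{V(M+\sigma\zeta)-V(M)}\sigma\le\min_k\min_{v\in L_k}\{b\|v\|+\|\zeta-v\|\}\le\|\zeta\|\cos\big((\Psi-\theta)_+\big).$$

For the last inequality, take $v=0$ if $\Psi\le\theta$. Otherwise take $v$ along the longest projection of $\zeta$, with length $G-\|\zeta\|\cos\Psi\tan\theta$.

Since $2(1-\cos(\Psi-\theta))\ge(\sin\Psi-\sin\theta)^2$, it follows that

$$\frac{V(M+\sigma\zeta)-V(M)}\sigma\le\|\zeta\|-\frac{(G-b\|\zeta\|)_+^2}{2\|\zeta\|}.\tag{B.1}$$

*Step 3: a lower bound.* Integrating the second inequality of Lemma A.1 along $u\mapsto M+u\zeta$ gives

$$\frac{V(M+\sigma\zeta)-V(M)}\sigma\ge\|\zeta\|-\frac2{\sigma\|\zeta\|}\int_0^\sigma H_u^2\,du.$$

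With (B.1), this yields $(G-b\|\zeta\|)_+^2\le4\sigma^{-1}\int_0^\sigma H_u^2\,du$. Take expectations and let $\sigma\to0$. Lemma A.2 and Jensen's inequality give $W-b\sqrt n\le2e(L_0)$, which is (4). ∎

### Proof of Theorem 2

**(i)** The idea is to compare a strong signal in weak noise with pure noise at a higher level.

*Step 1: a signal at the threshold is close to pure noise.* We bound the relative entropy KL of $Y=z+\lambda_0\nu$ with respect to $N(0,I)$. The conditioning argument is in the spirit of the all-or-nothing literature [21].

Let $S'$ be an independent copy of $S$, let $\nu'=Z\mathbf 1_{S'}$, and let $\ell=|S\cap S'|$. Let $\Pi$ project onto the span of the columns of $Z_S$. The density ratio is $\mathbb E_{S'}\exp\{\lambda_0\langle Y,\nu'\rangle-\lambda_0^2\|\nu'\|^2/2\}$. Jensen's inequality in $(I-\Pi)z$ gives

$$\mathrm{KL}\le\mathbb E\log\mathbb E_{S'}\exp\Big\{\lambda_0\langle\Pi z,\nu'\rangle+\lambda_0^2\langle\nu,\nu'\rangle-\tfrac12\lambda_0^2\|\Pi\nu'\|^2\Big\}.$$

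By (5), $\langle\nu,\nu'\rangle\le\ell+\delta s$. With $\nu''=Z\mathbf 1_{S\cap S'}$, we also have

$$\|\Pi\nu'\|^2\ge2\langle\nu',\nu''\rangle-\|\nu''\|^2\ge\ell-3\delta s.$$

Moreover,

$$\mathbb E_{S'}e^{\lambda_0^2\ell/2}\le\sum_{A\subset S}(J/s)^{|A|}\,\mathbb P(A\subset S')\le2^s.$$

Hence $\mathrm{KL}\le\sqrt2\lambda_0s+\frac52\delta w^2+s\log2=o(w^2)$. By (G4), on an enlarged probability space there is $z_1\sim N(0,I)$ with $\|Y-z_1\|=o_P(w)$.

*Step 2: comparison of two scales.* Put $\psi=w/\sqrt n\to0$, $A=200/\epsilon^2$ and $\sigma_1=A\sigma_0\tau/\lambda_0$. Eventually $\sigma_1\le\bar\sigma$. Let

$$y=\sigma_0(z+\tau\nu),\qquad y_1=\sigma_1z_1.$$

Lemma A.1 with $\mu=0$, together with (6), gives $F(y_1)=o_P(\psi^2)$.

Let $\phi=\angle(z,y)$ and $\alpha=\angle(y,y_1)$. Since $w\to\infty$, we have $\angle(z,\nu)=\pi/2+o_P(\psi)$. Therefore

$$\phi\le\frac\pi2+o_P(\psi),\qquad \sin\phi=(1+o_P(1))\frac{\tau\sqrt s}{\|z+\tau\nu\|}.$$

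In the plane of $z$ and $\nu$, the direction of $Y$ lies between those of $z$ and $y$. Also $\angle(z,Y)=(1+o_P(1))\psi$ and $\angle(Y,z_1)=o_P(\psi)$. Consequently,

$$\phi\ge(1-o_P(1))\psi,\qquad\alpha\le\phi-(1-o_P(1))\psi,\qquad R=\frac{\|y_1\|}{\|y\|}=(1+o_P(1))\frac{A\sin\phi}\psi.$$

The following statements hold with probability tending to one. Since $\sin u\ge0.45u$ on $[0,2]$, we have $A\phi/(4\psi)\le R-1<R\le2A\phi/\psi$. Define $x\in[0,\pi]$ by $\cos x=1-F(y)$. Lemma A.3 gives

$$\cos x\ge\cos\alpha-(2/A+o_P(1))\phi\psi.$$

Let $x_1=\phi-(1-\epsilon/4)\psi$ and $x_2=\phi-(1-\epsilon/2)\psi$. Then $\alpha\le x_1$ and $\epsilon\phi/5\le x_1<x_2\le2$. Hence $\cos x_1-\cos x_2\ge\epsilon^2\phi\psi/50$. As $2/A=\epsilon^2/100$, we conclude that

$$x\le\phi-(1-\epsilon/2)\psi.\tag{B.2}$$

*Step 3: from angles to error.* Let $g=\int_0^1\nabla V(uy)\,du$. Then $\|g\|\le1$ and $\langle g,y\rangle=\|y\|\cos x$. Let $v$ be the unit vector in the plane of $z$ and $y$ with $v\perp z$ and $\langle v,y\rangle=\|y\|\sin\phi$. Decomposing $g$ and $v$ along $y$ gives

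$$\langle g,v\rangle\ge\sin\phi\cos x-|\cos\phi|\sin x\ge\sin(\phi-x)-o_P(\psi).$$

Lemma A.1 at $uy$, with $\mu=u\sigma_0\tau\nu$, gives $\langle g,v\rangle\le\mathrm{Err}(\tau,\sigma_0)/\|z\|$. Together with (B.2), this proves (i).

**(ii)** This is a standard Lasso argument; compare [13]. By equivariance, take $\sigma=1$. The estimator minimizes $\|y-Zb\|+\lambda\|b\|_1/\sqrt n$, where $\lambda=(1+\epsilon/2)\lambda_0$.

Let the true vector $b^*$ be supported on $S$, with $|S|\in\{0,s\}$, and put $h=\hat b-b^*$. Set $\lambda'=\sqrt{1+\delta}\,\lambda_0$ and

$$\xi^2=\|Z_S^\top z\|^2+\sum_{j\notin S}(|Z_j^\top z|-\lambda')_+^2.$$

A standard normal variable $g$ satisfies $\mathbb E(|g|-\lambda_0)_+^2\le e^{-\lambda_0^2/2}=s/J$. Thus $\mathbb E\xi^2\le2(1+\delta)s$ and $\xi=o_P(w)$. Also

$$\langle z,Zh\rangle\le\xi\|h\|+\lambda'\|h_{S^c}\|_1.\tag{B.3}$$

Convexity and optimality give

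$$-\frac{\langle z,Zh\rangle}{\|z\|}\le\|\hat r\|-\|z\|\le\frac\lambda{\sqrt n}\big(\|h_S\|_1-\|h_{S^c}\|_1\big).\tag{B.4}$$

Hence $\|h\|_1\le C_\epsilon\sqrt s\|h\|$ with probability tending to one. Split $h$ into blocks of $s$ coordinates in order of decreasing magnitude. Then (5) gives

$$\big|\,\|Zh\|^2-\|h\|^2\big|\le\delta\big(\|h\|+\|h\|_1/\sqrt s\big)^2=o(\|h\|^2).$$

Now (B.4) implies $\|h\|=O_P(\sqrt n)$ and $\|\hat r\|\le(1+o_P(1))\sqrt n$. Inequality (B.3) implies $\|\hat r\|^2\ge\|z\|^2-O_P(w^2)$. So $\hat\sigma=\|\hat r\|/\sqrt n\to1$ in probability.

The optimality condition $Z^\top\hat r\in\lambda\hat\sigma\,\partial\|\hat b\|_1$ and (B.3) now give

$$\|Zh\|^2=\langle z,Zh\rangle-\langle\hat r,Zh\rangle\le\big(\xi+\lambda\hat\sigma\sqrt{|S|}\big)\|h\|.$$

The case $S=\emptyset$ proves (6), and the case $|S|=s$ proves the error bound. ∎

### Proof of Theorem 3

Identify vectors that are constant on groups with $b\in\mathbb R^J$, isometrically. Then $X\beta=Zb$, and $Z$ has independent $N(0,1)$ entries. Fix a sequence $\sigma_k\to0$.

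*Step 1: the loss at small scale.* By convexity, $\mathcal L(\sigma r)/\sigma$ converges locally uniformly to a nonnegative sublinear function $\mathcal L_0(r)$. Put $\gamma=\nabla\mathcal L_0(z)$. Let $Q$ be the least number with $\mathbb P(\|\gamma\|\le Q)\ge0.9$, so that $\mathbb P(\|\gamma\|\ge Q)\ge0.1$.

Since $\mathcal L_0(z)=\langle\gamma,z\rangle$, the seminorm $\max\{\mathcal L_0(z),\mathcal L_0(-z)\}$ is at most $2Q\sqrt n$ with probability at least $0.55$. By (G2),

$$\mathbb E\mathcal L_0(z)\le CQ\sqrt n.\tag{B.5}$$

*Step 2: regularizing the penalty.* Choose $\Lambda$ with $\mathbb P(\|Z\|_{\rm op}\le\Lambda)\ge0.99$. For $|S|=s$ and $b\in\mathbb R^S$, define

$$\Phi(t)=t+\sup_{\|r\|\le1,\ \|v\|\le\Lambda}\{\mathcal L(r+tv)-\mathcal L(r)\},\qquad P_S(b)=\inf_{b'\in\mathbb R^S}\{P(b')+\Phi(\|b-b'\|)\}.$$

The function $\Phi$ is finite and convex, with $\Phi(0)=0$ and $\Phi(t)\ge t$. Also $P\ge0$, and $P(0)<\infty$ by (a). So $P_S$ is locally Lipschitz and $P_S\le P$.

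Suppose $\|Z\|_{\rm op}\le\Lambda$ and the estimate $\hat b$ lies in $\mathbb R^S$. If $b\in\mathbb R^S$ and $\|y-Zb\|\le1$, then $\mathcal L(y-Zb')\le\mathcal L(y-Zb)+\Phi(\|b-b'\|)$ for all $b'$. Optimality of $\hat b$ therefore gives

$$\mathcal L(y-Z\hat b)+P_S(\hat b)\le\mathcal L(y-Zb)+P_S(b).\tag{B.6}$$

*Step 3: accuracy bounds the slope.* Let $b^*\in\mathbb R^S$ satisfy (b), and suppose $P_S$ has gradient $g\ne0$ at $b^*$. Put $u=g/\|g\|$ and

$$\Gamma=\mathcal L_0(z+2\rho Zu)-\mathcal L_0(z)-2\rho\langle\gamma,Zu\rangle\ge0.$$

The vector $Zu$ is standard Gaussian and independent of $z$. Hence

$$\mathbb E\Gamma=\big(\sqrt{1+4\rho^2}-1\big)\mathbb E\mathcal L_0(z)\le2\rho^2\,\mathbb E\mathcal L_0(z).$$

With probability above $0.7$, all of the following hold:

$$\|Z\|_{\rm op}\le\Lambda,\qquad\|\gamma\|\le Q,\qquad\|Z_S^\top\gamma\|\le4\sqrt s\|\gamma\|,\qquad\Gamma\le10\,\mathbb E\Gamma.$$

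With probability at least $1/2$, the event in (b) occurs for infinitely many $\sigma_k$. Fix an outcome with all these properties. Along a subsequence, $(\hat b-b^*)/\sigma_k\to h$ with $\|h\|\le\rho$.

Apply (B.6) with $b=b^*-2\rho\sigma_ku$, divide by $\sigma_k$, and pass to the limit. This gives

$$\rho\|g\|\le\mathcal L_0(z+2\rho Zu)-\mathcal L_0(z-Zh)\le\Gamma+3\rho\|Z_S^\top\gamma\|.$$

By (B.5), $\|g\|\le B:=C'Q(\rho\sqrt n+\sqrt s)$. This holds at almost every $b^*$, so each $P_S$ is $B$-Lipschitz.

*Step 4: pure noise forces a large slope.* Suppose $Q=0$, so that $P_S$ is constant. By (a) and (B.6), for small $\sigma$ we have $Z_S^\top\nabla\mathcal L(\sigma z)=0$ with positive probability. This is impossible, because $\nabla\mathcal L(\sigma z)$ is almost surely nonzero and is independent of $Z$. Thus $Q>0$.

When $\beta^*=0$, with probability at least $0.98$ we have $\|Z\|_{\rm op}\le\Lambda$ and $\hat\beta=0$ for infinitely many $\sigma_k$. Passing to the limit in (B.6) gives $\mathcal L_0(z)\le\mathcal L_0(z-Zb)+B\|b\|$ for every $s$-sparse $b$. Hence $\max_S\|Z_S^\top\gamma\|\le B$.

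Given $z$, the entries of $Z^\top\gamma$ are independent $N(0,\|\gamma\|^2)$. If $J/s$ is large and $\gamma\ne0$, the number of entries exceeding $\|\gamma\|\sqrt{\log(J/s)}$ is binomial with mean at least $2s$. It is therefore at least $s$ with probability at least $1/2$. So $\max_S\|Z_S^\top\gamma\|\ge Q\sqrt{s\log(J/s)}$ with probability at least $0.05$.

The two events intersect. Thus $C'(\rho\sqrt n+\sqrt s)\ge\sqrt{s\log(J/s)}$, and the claim follows when $J/s$ is large. ∎

### Proof of Theorem 4

By equivariance, take $\sigma=1$. Put $\zeta=(I-\Pi_m)z=y-X\beta^o$ and

$$\mathscr A=\big\{n/2\le\|\zeta\|^2\le2n,\quad\|(X^\top\zeta)_{(i)}\|\le6\sqrt{\omega_i}\ \text{ for all }i\big\}.$$

Each $\|(X^\top\zeta)_{(i)}\|$ is 1-Lipschitz in $z$, has mean at most $\sqrt{d_i}$, and vanishes for $i\in m$. By (G1), chi-squared concentration and $n\ge C\Omega$, we have $\mathbb P(\mathscr A)\ge1-p^{-10}$. On $\mathscr A$, for every $h$,

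$$|\langle\zeta,Xh\rangle|\le6\sum_{i\notin m}\sqrt{\omega_i}\,\|h_{(i)}\|.\tag{B.7}$$

We choose $K$ first and then take $n/\Omega$ large.

*The case $a\le1$.* Let $h=\hat\beta-\beta^o$, $x_i=\|h_{(i)}\|$ and $\lambda_i=(K\omega_i/n)^{1-a/2}$. For $u,u'\ge0$ we have $u^a-u'^a\le\min\{|u-u'|^a,\ u^{a-1}|u-u'|\}$. Optimality therefore gives

$$\|\zeta-Xh\|^a-\|\zeta\|^a+\sum_{i\notin m}\lambda_ix_i^a\le\sum_{i\in m}\lambda_i\rho_i,\qquad\rho_i=\min\{x_i^a,\ \|\beta^o_{(i)}\|^{a-1}x_i\}.\tag{B.8}$$

By Hölder's inequality and (7), the right side is at most $(K\Omega/n)^{1-a/2}\|h\|^a\le\frac12\|Xh\|^a$. Hence, for every $z$,

$$\|Xh\|\le4^{1/a}\|\zeta\|.\tag{B.9}$$

On $\mathscr A$, (B.7) gives $\|\zeta-Xh\|^2\ge\|\zeta\|^2-36\kappa^2\Omega\ge n/4$. By the mean value theorem,

$$\|\zeta-Xh\|^a-\|\zeta\|^a=\vartheta n^{a/2-1}\big(\|Xh\|^2-2\langle\zeta,Xh\rangle\big),$$

where $\vartheta$ lies between positive constants depending only on $a$. Substituting in (B.8), we obtain

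$$\frac{\|h\|^2}{\kappa^2}\le\sum_{i\notin m}\Big[12\sqrt{\omega_i}\,x_i-\frac{(K\omega_i)^{1-a/2}}\vartheta x_i^a\Big]+\sum_{i\in m}\frac{(K\omega_i)^{1-a/2}}\vartheta\rho_i.$$

If $x_i\ge24\kappa^2\sqrt{\omega_i}$, the bracket is at most $x_i^2/(2\kappa^2)$. Otherwise it is nonpositive when $K$ is large. Thus $\|h\|^2\le C_1\sum_{i\in m}\omega_i^{1-a/2}\rho_i$.

Apply Young's inequality to each of the two terms defining $\rho_i$. This gives

$$C_1\omega_i^{1-a/2}\rho_i\le\tfrac12x_i^2+C_2\,\omega_i\min\{1,t_i^{a-1}\}.$$

Summing over $i\in m$ proves (10).

Now let $a<1$, and suppose $x_i>0$ for some $i\notin m$. Deleting this component cannot lower the criterion, so $\lambda_ix_i^a\le\|\hat r\|^{a-1}x_i$. On $\mathscr A$ this forces $x_i\ge\lambda_i^{1/(1-a)}\sqrt n/2$. If all components of $\beta^*$ in $m$ are nonzero, then as $\sigma\to0$ every $t_i\to\infty$ and the rescaled error $h$ tends to zero. Hence $\hat\beta\in B_m$ eventually on $\mathscr A$.

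*The case $a>1$.* Since $X$ has rank $n$, we may minimize jointly over $m'\in\mathcal M_s$ and $\mu=X\beta\in\mathbb R^n$. For fixed $m'$, the unique minimizer is

$$\Pi_{m'}y+\epsilon_{m'}(I-\Pi_{m'})y,$$

and the minimum is $(1-\epsilon_{m'})^{a-1}\|(I-\Pi_{m'})y\|^a$. The selected model $\hat m$ therefore minimizes $e^{K\omega(m')/n}\|(I-\Pi_{m'})y\|$.

We may assume $2K\Omega\le n$. On $\mathscr A$, it follows that $\|\hat\mu-\Pi_{\hat m}y\|\lesssim\Omega/\sqrt n$. Put $v=\Pi_{\hat m}y-\Pi_my$. Comparing $\hat m$ with $m$ gives

$$\|v\|^2-2\langle\zeta,v\rangle\le\|\zeta\|^2\big(e^{2K(\omega(m)-\omega(\hat m))/n}-1\big)=\vartheta K\big(\omega(m\setminus\hat m)-\omega(\hat m\setminus m)\big)$$

for some $\vartheta\in[1/2,8]$. By (B.7) and (7),

$$2\langle\zeta,v\rangle\le\tfrac12\|v\|^2+72\kappa^2\omega(\hat m\setminus m).$$

For $K\ge144\kappa^2$, we obtain $\|v\|^2\le16K\omega(m\setminus\hat m)$. On the other hand, (7) gives $\|v\|^2\ge\kappa^{-2}\sum_{i\in m\setminus\hat m}\omega_it_i$. Twice the first bound minus the second gives

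$$\|v\|^2\le\sum_{i\in m\setminus\hat m}\omega_i(32K-\kappa^{-2}t_i)\le32K\sum_{i\in m}\omega_i\mathbf 1\{t_i\le32K\kappa^2\}.$$

This proves (10). ∎

### Proof of Theorem 5

*Upper bounds.* The estimators of Theorem 4 always satisfy $\|\hat\mu-\Pi_my\|\lesssim\sigma\|\zeta\|$. For $a\le1$ this is (B.9), and for $a>1$ it follows from $P(\beta^o)=0$. By Cauchy–Schwarz and $n\le p$, the complement of $\mathscr A$ contributes $O(np^{-5})=O(p^{-4})$ to $e(L_m)^2$.

For almost every signal in $L_m$, all $t_i\to\infty$ as $\sigma\to0$. Dominated convergence in (10) now gives the three upper bounds.

*The width.* Let $G=\max_{m\in\mathcal M_s}\|\Pi_mz\|$ and $W=\mathbb EG$. One model with $s$ full groups gives $W\gtrsim\sqrt{sT}$.

There are at least $(J/(4s))^{s/2}$ sets of $s$ groups whose pairwise intersections have size below $s/2$ [22, Lemma 10.12]. For each set, take the unit vector that is constant and positive on its groups. By (7), the images of these vectors have norm at most one and mutual distance at least $1/\kappa$. By (G3), $W^2\gtrsim s\log(J/(4s))$.

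Since $s\le\sqrt J$ and $\log p\le\log J+T$, the two bounds give $W^2\gtrsim\Omega$. Theorem 1 with $L_0=\{0\}$ then yields $\mathcal E_1\gtrsim\sqrt\Omega$.

*The lower bound for $1<a\le2$.* We may assume that all gaps are finite. For almost every $\mu\in L_m$, there are then points $y_k\to\mu$ with $\hat\mu(y_k)\to\mu$. For any $y$,

$$V(y)\le\|y-\hat\mu(y_k)\|^a+V(y_k)\longrightarrow\|y-\mu\|^a+V(\mu).$$

By continuity, the resulting bound holds for all $\mu\in L_m$. Since $a>1$, it forces $V$ to be constant on $L_m$. Consequently,

$$V(\sigma z)-V(0)\le\sigma^a(\|z\|^2-G^2)^{a/2}\le\sigma^a\|z\|^a\Big(1-\frac{G^2}{2\|z\|^2}\Big).\tag{B.10}$$

For a unit vector $v$ and any $h$, we claim that

$$\|v-h\|^{a-2}\langle v-h,v\rangle\ge1-2\|h\|.\tag{B.11}$$

If $\|h\|\le1$, the left side is at least $(1-\|h\|)/(1+\|h\|)$. If $\|h\|>1$, only the case $\langle v-h,v\rangle=-x<0$ needs checking. Then $x\le\|h\|-1$, and the left side is at least $-x^{a-1}\ge-\max\{1,x\}$. This proves (B.11).

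Integrate (A.1) along $u\mapsto uz$, apply (B.11), and compare with (B.10). We obtain

$$\int_0^\sigma\frac{au^{a-1}}{\sigma^a}\,\frac{\|\hat\mu(uz)\|}u\,du\ge\frac{G^2}{4\|z\|}.$$

Take expectations and let $\sigma\to0$. By Cauchy–Schwarz,

$$e(\{0\})\ge\frac{W^2}{4\sqrt n}\gtrsim\frac\Omega{\sqrt n}.\qquad∎$$
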